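# Sharp rounding bounds and the complexity of Fréchet means of unlabelled ranked trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranked tree shapes record the order of the branching events in the ancestry of a sample. Samyak and Palacios showed that the ranked tree shapes with $n$ leaves are the integer solutions of a system of linear inequalities, and used this to compute Fréchet means by integer programming. We strengthen their theorem by showing that every real solution lies within Euclidean distance $O(n\sqrt{\log n})$ of a tree. The order is optimal and is attained by the mean of the Kingman coalescent. The tree is found in $O(n^2\log n)$ operations, and it minimizes the Fréchet objective up to an additive error $O(n^2\log n)$. In contrast, achieving an error of $n^{2-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even for a sample of two trees. We also determine the largest diameter of a set of Fréchet means up to a factor $\sqrt{\log n}$, which proves a quantitative form of a conjecture of Samyak and Palacios.

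## 1 Introduction

Evolutionary trees inferred from different populations, patients or periods do not share leaf labels. They can still be compared through their ranked shapes. Kim, Rosenberg and Palacios (2020) encoded a ranked tree shape as a triangular integer matrix, its $\mathbf F$-matrix, and defined the distances $d_1$ and $d_2$ through the $L_1$ and $L_2$ norms. Samyak and Palacios (2021) characterized $\mathbf F$-matrices by linear inequalities and proposed the Fréchet mean as a summary of a distribution of trees. Under $d_2$, a Fréchet mean is a tree nearest to the entrywise mean matrix $M$.

Finding this tree has proved difficult. Samyak and Palacios used integer programming for about 20 leaves, and simulated annealing, without an error guarantee, for larger trees. They computed $M$ for the Kingman coalescent, observed that it suffices to search a neighbourhood of $M$, and conjectured that the set of Fréchet means has very small diameter. The best exact method that we know is the ViTreebi algorithm of Fallesen et al. (2026). It finds all Fréchet means by dynamic programming over a Fibonacci number of states, so its cost is still exponential in the number of leaves $n$. These works leave open the size of the neighbourhood, the diameter conjecture and the complexity of the problem.

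In this article we address all three questions. We prove that every real solution of the inequalities, and hence every mean matrix, can be rounded to a tree with squared error $O(n^2\log n)$. The running time is nearly linear in the size of the matrix. For the Kingman mean, no tree has an error of smaller order. For samples of two trees, we show that it is NP-hard to come within $n^{2-\varepsilon}$ of the optimal Fréchet objective. Thus, unless P = NP, the best exponent of additive error achievable in polynomial time is exactly 2.

Our approach treats $F-M$ as a discrepancy function. Aistleitner, Bilyk and Nikolov (2017) approximated any planar probability measure by $N$ points with uniform counting error $O(\log^{3/2}N)$, and asked whether any measure is harder to approximate than Lebesgue measure. Maga (2026a) transferred such bounds to permutations, and Maga (2026b) treats the planar question by a recursion on matrices. We claim no novelty for the uniform bound in our lemma on rectangular matrices. What the Fréchet mean requires is a mean-square bound that saves a factor $\log n$ over the square of the uniform bound, together with the constraint that parents precede their children. Our lower bound adapts the methods of Roth (1954) and Halász (1981); see Chen (1985) for Roth's method with non-uniform densities.

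Section 2 recalls the encoding and states the rounding theorem. Section 3 gives the algorithm and the hardness result. Section 4 treats the Fréchet variance and the diameter conjecture, and Section 5 the Kingman coalescent. Section 6 lists the remaining questions. The longer proofs are in the appendix.

## 2 Preliminaries

A *ranked tree shape* with $n\ge3$ leaves is a rooted binary tree with unlabelled leaves whose internal nodes are numbered $1,\dots,n-1$, increasingly along every path from the root. The *birth* of a branch is the number of its upper end. Its *death* is the number of its lower end, or $n$ if that end is a leaf. The $\mathbf F$-matrix is lower triangular, and for $1\le j\le i\le n-1$ the entry $F_{ij}$ counts the branches with birth at most $j$ and death greater than $i$. Equivalently,

$$F_{ij}=2j-\#\{k:\ 2\le k\le i,\ \operatorname{parent}(k)\le j\}.\tag{1}$$

We identify trees with their matrices and write $\mathcal F_n$ for the set of them. All matrix norms are entrywise, and $d_p(F,G)=\|F-G\|_p$.

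Let $\mathcal P_n$ be the set of real lower triangular $(n-1)\times(n-1)$ matrices $M$ such that $M_{ii}=i+1$, $M_{i+1,i}=i$ and, for $1\le k\le i-2$,

$$\begin{gathered}\max\{0,M_{i,k-1}\}\le M_{ik},\qquad 0\le M_{i-1,k}-M_{ik}\le1,\\ 0\le (M_{i-1,k}-M_{ik})-(M_{i-1,k-1}-M_{i,k-1})\le 1.\end{gathered}\tag{2}$$

Here $M_{i0}=0$.

**Theorem 1** (Samyak and Palacios, 2021, Theorem 1)**.** The encoding is a bijection between the ranked tree shapes with $n$ leaves and the integer points of $\mathcal P_n$.

Since $\mathcal P_n$ is convex, it contains the mean matrix of every distribution on $\mathcal F_n$. Theorem 1 says nothing about how far such a fractional point can be from a tree. Our main theorem supplies this information.

**Theorem 2.** Let $h=\lceil\log_2n\rceil$. For every $M\in\mathcal P_n$ there is a tree $\hat F\in\mathcal F_n$ with

$$\|\hat F-M\|_2^2\le(3h+8)\,n^2\qquad\text{and}\qquad\|\hat F-M\|_\infty\le h+1.$$

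It can be computed deterministically in $O(n^2\log n)$ arithmetic operations.

The proof is given in Appendix A. Theorem 5 below shows that both bounds have the optimal order.

## 3 Central summaries

### 3.1 The Fréchet mean

For a probability distribution $\mu$ on $\mathcal F_n$, put

$$\Phi_p(F)=\sum_{G\in\mathcal F_n}d_p(F,G)^2\,\mu(G).$$

A *Fréchet mean* under $d_p$ is a minimizer of $\Phi_p$ on $\mathcal F_n$. For a sample, $\mu$ is the empirical distribution. The metric is $d_2$ unless we say otherwise. With $M=\mathbb E_\mu[G]$ and $S=\sum_{i,j}\operatorname{Var}_\mu[G_{ij}]$, expanding the square gives

$$\Phi_2(F)=S+\|F-M\|_2^2.\tag{3}$$

**Corollary 2.1.** The tree $\hat F$ obtained from $M$ in Theorem 2 satisfies

$$\Phi_2(\hat F)\le\min_{\mathcal F_n}\Phi_2+(3h+8)n^2.$$

Every Fréchet mean lies within $n\sqrt{3h+8}$ of $M$, and within $2n\sqrt{3h+8}$ of $\hat F$.

*Proof.* By (3), $\min\Phi_2\ge S$, and a Fréchet mean is at least as close to $M$ as $\hat F$ is. ∎

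For comparison, the most unbalanced and the most balanced trees differ by $\min\{j,i-j-1\}$ in each entry with $j<i$. The space $\mathcal F_n$ therefore has diameter of order $n^2$. For the sample consisting of these two trees, the best in-sample tree misses the optimal objective by order $n^4$.

### 3.2 Rounding algorithm

Rounding the entries of $M$ separately need not preserve (2). We instead move fractional branches while keeping the numbers of births and deaths at each time fixed. The steps are specified in Appendix A.

> **Algorithm 1.** Rounding a mean matrix to a tree.
>
> 1. Take mixed differences of $M$ to obtain the mass $X_{db}$ of branches with death $d$ and birth $b$.
> 2. Bisect the time axis recursively. This cuts the triangle $b<d$ into rectangles. Shift mass so that each rectangle has integer row and column sums.
> 3. In each rectangle, bisect the death times recursively. Exchange mass between pairs of fractional branches until each dies within one half. Choose the direction of every exchange to oppose the error accumulated at earlier levels.
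> 4. Return the tree described by the resulting integer matrix.

Masses are only added, subtracted and compared. For a sample of $m$ trees they remain multiples of $1/m$, so the computation is exact.

### 3.3 Computational hardness

The error in Corollary 2.1 cannot be reduced by a power of $n$ in polynomial time, unless P = NP.

**Theorem 3.**

1. Fix $\varepsilon>0$. Given a sample of two ranked tree shapes with $n$ leaves, it is NP-hard to find a tree $F$ with $\Phi_2(F)\le\min\Phi_2+n^{2-\varepsilon}$. In particular, computing a Fréchet mean of two trees is NP-hard.
2. Computing a Fréchet mean of four ranked tree shapes under $d_1$ is NP-hard.

The proof, a reduction from maximum cut, is given in Appendix B.

## 4 Measures of dispersion

The *Fréchet variance* is $V=\min_{\mathcal F_n}\Phi_2$. By (3) and Theorem 2, every distribution satisfies

$$S\le V\le S+(3h+8)n^2.$$

So the entrywise variances determine $V$ up to $O(n^2\log n)$, with no optimization.

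We next consider the spread of the Fréchet means themselves. Let $\delta_n$ be the largest $d_2$-diameter of the set of Fréchet means, over all distributions on $\mathcal F_n$.

**Proposition 4.** For $n\ge4$,

$$\binom{n-2}{2}^{1/2}\le\delta_n\le2n\sqrt{3h+8}.$$

*Proof.* The upper bound follows from Corollary 2.1. For the lower bound, let $F$ be the tree in which each node $k\ge2$ has parent $k-1$. Let $G$ be the tree in which node 2 has parent 1 and each node $k\ge3$ has parent $k-2$. By (1), $F_{ij}=j$ and $G_{ij}=j-1$ at the $\binom{n-2}2$ positions with $i\ge j+2$, and the other entries agree. No integer matrix is closer to $(F+G)/2$ than $F$ and $G$ are. Hence both are Fréchet means of the sample $\{F,G\}$. ∎

The conjecture of Samyak and Palacios therefore holds in the relative sense: the Fréchet means span a fraction $O(\sqrt{\log n}/n)$ of the diameter of the space. Their diameter need not stay bounded as $n$ grows.

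## 5 Results for the mean Kingman tree

Under the Kingman coalescent, Samyak and Palacios (2021, Theorem 8) showed that, for $1\le j\le i$ and $i\ge2$,

$$M_{ij}=\frac{j(j+1)}{i},\qquad\operatorname{Var}[F_{ij}]=\frac{j(j+1)(i-j)(i-j-1)}{i^2(i-1)}.\tag{4}$$

The second formula is a factored form of the expression derived in their proof. We now determine the order of the distance from $M$ to the nearest tree.

**Theorem 5.** Let $M$ be the Kingman mean matrix. There is an absolute constant $c>0$ such that, for all $n\ge25$ and all $F\in\mathcal F_n$,

$$\|F-M\|_1\ge c\,n^2\sqrt{\log n},\qquad\|F-M\|_2\ge c\,n\sqrt{\log n},\qquad\|F-M\|_\infty\ge c\log n.$$

The proof is given in Appendix C. Since $\|\cdot\|_1\le n\|\cdot\|_2$, the tree of Theorem 2 attains all three orders at once.

**Corollary 5.1.** Every Kingman Fréchet mean $\bar F$ satisfies $\|\bar F-M\|_2=\Theta(n\sqrt{\log n})$, and the Kingman Fréchet variance is

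$$V=\frac{n^3}{90}+\Theta(n^2\log n).$$

Algorithm 1 attains this value up to a factor $1+O(\log n/n)$.

*Proof.* The first claim follows from Theorems 2 and 5. By (4) and the identity $\sum_j\binom{j+1}2\binom{i-j}2=\binom{i+2}5$,

$$S=\sum_{i=2}^{n-1}\frac{(i+2)(i+1)(i-2)}{30\,i}=\frac{n^3}{90}+O(n^2).$$

The other claims now follow from (3). ∎

## 6 Discussion

For every distribution, a tree within distance $O(n\sqrt{\log n})$ of all Fréchet means can be computed in nearly the time needed to read $M$. An exact mean is NP-hard to find already for two trees. The rounded tree can also serve as a starting point for simulated annealing, which keeps the guarantee if the best state visited is retained. We have not studied its numerical performance.

Two questions remain open. Proposition 4 leaves a factor $\sqrt{\log n}$ in the order of $\delta_n$. Theorem 3 concerns additive error, and it does not decide whether $\Phi_2$ can be minimized in polynomial time within every fixed factor greater than one.

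## References

Aistleitner, C., Bilyk, D. and Nikolov, A. (2017). Tusnády's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127.

Azgor, S. R., Chakraborty, D., Cuong, L. V., Das, D., Habib, M. and Nguyen, T. L. (2026). Ulam rank aggregation is hard to approximate for four rankings. arXiv:2609.05874.

Chen, W. W. L. (1985). On irregularities of distribution and approximate evaluation of certain functions. *Quart. J. Math. Oxford* 36, 173–182.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 89–101.

Fallesen, L. T., Pauli, S., James, E. S., Andersen, L. N. and Hobolth, A. (2026). Markov embedding of ranked unlabelled evolutionary trees and its applications. arXiv:2604.15889.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 237–267.

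Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, 79–94. Academic Press.

Kim, J., Rosenberg, N. A. and Palacios, J. A. (2020). Distance metrics for ranked evolutionary trees. *Proc. Natl. Acad. Sci. USA* 117, 28876–28886.

Maga, B. (2026a). On the approximation of permutons. arXiv:2605.02298.

Maga, B. (2026b). The planar Gates of Hell problem via recursive matrix sparsification. arXiv:2612.02393.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1, 73–79.

Samyak, R. and Palacios, J. A. (2021). Statistical summaries of unlabelled evolutionary trees and ranked hierarchical clustering trees. arXiv:2106.02724. A revised version appeared in *Biometrika* (2024). Theorem numbers refer to the arXiv version.

## A Proof of Theorem 2

The *margins* of a matrix are its row and column sums. For a matrix $Z$, define

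$$C(Z)_{ij}=\sum_{d>i,\ b\le j}Z_{db}.$$

We will use the following fact.

$(\ast)$ If $Z$ has zero margins and is supported on a product of intervals $I\times J$, then $C(Z)$ vanishes outside $I\times J$.

Indeed, at any other position the sum runs over whole rows or whole columns of $I\times J$, or over none of it.

*Bisecting* an interval means splitting it into a first half $L$ and a second half $R$ whose sizes differ by at most one. Singletons are left unchanged. After $t$ rounds of bisection, an interval of size $r$ has at most $2^t$ blocks, each of size at most $\lceil r/2^t\rceil$.

### A.1 Births and deaths

Given $M\in\mathcal P_n$, put $D_{ij}=M_{ij}-M_{i,j-1}$ for $j\le i\le n-1$, as in the proof of Theorem 1 by Samyak and Palacios, and put $D_{nj}=0$. Define a strictly lower triangular $n\times n$ matrix by

$$X_{db}=D_{d-1,b}-D_{db},\qquad 1\le b<d\le n.$$

Telescoping gives $C(X)_{ij}=M_{ij}$ for $j\le i\le n-1$.

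The matrix $X$ is non-negative. For $b+2\le d\le n-1$, this is the last condition in (2). For $d=b+1\le n-1$, we have $X_{db}=1-(M_{b,b-1}-M_{b+1,b-1})\ge0$. For $d=n$, we need the last row of $M$ to be non-decreasing. This follows from the first condition in (2), the two fixed entries of that row, and $M_{n-1,n-3}\le M_{n-2,n-3}=n-3$.

Each column $b\le n-1$ of $X$ has sum $D_{bb}=2$. Each row $2\le d\le n-1$ has sum $M_{d-1,d-1}-M_{d,d-1}=1$, and row $n$ has sum $n$.

Conversely, let $Y$ be a non-negative, strictly lower triangular integer matrix with these margins. Give each node $2\le d\le n-1$ the unique parent $b$ with $Y_{db}=1$, and attach $Y_{nb}$ leaves to node $b$. This is a ranked tree shape with $F_{ij}=C(Y)_{ij}$. It therefore suffices to find such a $Y$ with $C(Y-X)$ small.

### A.2 Rounding a rectangle

**Lemma 6.** Let $X$ be a non-negative $r\times s$ matrix with integer margins, and let $k=\lceil\log_2r\rceil$. There is a non-negative integer matrix $Y$ with the same margins such that

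$$\|C(Y-X)\|_2^2\le3krs,\qquad\|C(Y-X)\|_\infty\le k.$$

The order of the exchanges below follows the pivotal sampling method of Deville and Tillé (1998).

*Proof.* Lay the mass of each column along an interval, in row order, and cut it at the integers. This writes the column as a sum of probability vectors on the rows, which we call *units*. Order all units by column, breaking ties arbitrarily. The contents of a unit will change, but its column and its place in the order will not. The *tail* of a unit $u$ is $T_u(i)=\sum_{d>i}u_d$.

We perform rounds $t=0,\dots,k-1$, preserving the margins. At the start of round $t$, each unit is supported in one block of the $t$-fold bisection of the rows. After the last round all units are point masses, and they form $Y$.

*One round.* Let $E=C(X'-X)$, where $X'$ is the matrix at the start of the round. We keep $E$ fixed during the round. Consider a block $B=L\cup R$ with at least two rows, and let $B^\circ=B\setminus\{\max B\}$. Call a unit in $B$ *mixed* if it has positive mass in both halves. The total mass in $L$ is an integer, so there is never exactly one mixed unit.

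While mixed units remain, take the first two, $u$ and $u'$, in columns $b\le b'$. Define probability vectors $w^+$ and $w^-$ on $B$ by

$$T_{w^+}=\min\{1,T_u+T_{u'}\},\qquad T_{w^-}=\max\{0,T_u+T_{u'}-1\}.$$

Then $w^++w^-=u+u'$ and $T_{w^-}\le T_u\le T_{w^+}$. Evaluating the tails at $\max L$ shows that at least one of $w^\pm$ is not mixed. If

$$\sum_{i\in B^\circ}\ \sum_{b\le j<b'}E_{ij}\le0,\tag{5}$$

replace $(u,u')$ by $(w^+,w^-)$. Otherwise replace it by $(w^-,w^+)$. This preserves the margins and reduces the number of mixed units, so the round ends with none.

An exchange changes $C$ by $g(i)\mathbf 1\{b\le j<b'\}$, where $g$ is the change in $T_u$. The function $g$ vanishes outside $B^\circ$. It is non-negative if (5) holds, and non-positive otherwise.

*Size of the change.* Let $f$ be the total change in $C$ during the round. Fix $B$ and $j$, and consider the first exchange in $B$ with $b\le j<b'$, if there is one. At that moment $u$ is the only mixed unit of $B$ in a column at most $j$. Units that are not mixed are not touched again in this round. So the later exchanges in $B$ that affect column $j$ of $C$ are exactly those involving $u$, and their effects telescope.

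Hence the contribution of $B$ to $f_{\cdot j}$ is a difference of two tails. It is bounded by 1 in absolute value and has total variation at most 2. Summing over the rounds gives the uniform bound. It also follows that at the start of round $t$, each column of $E$ has total variation at most

$$2(1+2+\dots+2^{t-1})<2^{t+1}.\tag{6}$$

*Correlation with the earlier error.* Let $\bar E$ be obtained by averaging each column of $E$ over each set $B^\circ$, and let $\bar E=E$ on the remaining rows. An exchange contributes

$$\frac{1}{|B^\circ|}\Big(\sum_i g(i)\Big)\sum_{i\in B^\circ}\sum_{b\le j<b'}E_{ij}\le0$$

to $\langle\bar E,f\rangle$. Hence $\langle\bar E,f\rangle\le0$.

The mean absolute deviation of a list of numbers is at most half its range. Since $|B^\circ|\le r/2^t$, the bound (6) gives

$$\sum_i|E_{ij}-\bar E_{ij}|\le\frac r{2^t}\cdot\frac12\cdot2^{t+1}=r$$

for every $j$. Therefore $\langle E,f\rangle\le\langle E-\bar E,f\rangle\le rs$, and

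$$\|E+f\|_2^2\le\|E\|_2^2+2rs+rs.$$

Summing over the $k$ rounds completes the proof. ∎

### A.3 Rounding the triangle

An exchange in Lemma 6 could make a branch die before it is born. We therefore apply the lemma only to rectangles below the diagonal, after making their margins integral.

Let $Z\ge0$ have integer total mass and cumulative column sums $z_j$. Lay its mass along an interval, in column order, and cut it into pieces of mass one. *Gathering left* moves each piece into the first column in which it has positive mass, without moving mass between rows. The cumulative column sums become $\lceil z_j\rceil$. Less than one unit of mass crosses each column boundary, so each entry of $C(Z)$ increases by an amount in $[0,1)$.

*Gathering right* uses the last column instead. It produces the sums $\lfloor z_j\rfloor$ and decreases each entry of $C(Z)$ by an amount in $[0,1)$. Gathering *down* and *up* are the corresponding operations on rows. They respectively increase and decrease each entry of $C(Z)$ by an amount in $[0,1)$.

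Start with $I=\{1,\dots,n\}$. Suppose that the current submatrix on $I\times I$ is strictly lower triangular with integer margins, and bisect $I=L\cup R$. The blocks $X_{LL}$, $X_{RL}$ and $X_{RR}$ have integer total mass, because $X_{LL}$ contains whole rows of the submatrix and $X_{RR}$ contains whole columns. Perform two steps.

1. Gather $X_{LL}$ left and $X_{RL}$ right.
2. Gather $X_{RR}$ down and $X_{RL}$ up.

If $z+z'$ is an integer, then $\lceil z\rceil+\lfloor z'\rfloor=z+z'$. Hence each step preserves the margins on $I\times I$, and afterwards all three blocks have integer margins. The diagonal blocks stay strictly lower triangular, since their mass moves left or down.

Each step changes each entry of $C$ by less than 1, because its two parts have opposite signs. By $(\ast)$, step 1 affects $C$ only on $I\times L$, and step 2 only on $R\times I$.

Now apply Lemma 6 to $X_{RL}$, and recurse on $X_{LL}$ and $X_{RR}$. The result is a non-negative, strictly lower triangular integer matrix $Y$ with the margins of $X$.

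*The error.* The diagonal of $C$ is determined by the margins, so there is no error there. For $j<i$, let $t=t(i,j)\ge0$ be the depth of the unique interval in the recursion with $j\in L$ and $i\in R$. Write $C(Y-X)=E'+E''$, where $E'$ comes from gathering and $E''$ from Lemma 6.

At each depth less than $t$, only one gathering step affects $(i,j)$. At depth $t$ two steps do, and at greater depths none does. Thus $|E'_{ij}|\le t+2$. By $(\ast)$, only the rectangle $R\times L$ contributes to $E''_{ij}$. It has at most $2^{h-t-1}$ rows, so $|E''_{ij}|\le h-t-1$. This proves the uniform bound $h+1$.

The rectangles partition the $\binom n2$ pairs $j<i$, so

$$\|E''\|_2^2\le3(h-1)\binom n2.$$

A pair with $t(i,j)\ge t$ lies in one block of the $t$-fold bisection. There are at most $\frac n2(\lceil n/2^t\rceil-1)\le2^{-t}\binom n2$ such pairs. Hence

$$\|E'\|_2^2\le\binom n2\Big(4+\sum_{t\ge1}(2t+3)2^{-t}\Big)=11\binom n2,$$

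and

$$\|E'+E''\|_2^2\le2\|E'\|_2^2+2\|E''\|_2^2\le(3h+8)n^2.$$

*Running time.* All column sums are at most 2, so gathering on $I$ costs $O(|I|^2)$ operations, and an $r\times s$ rectangle has at most $2s$ units. A round of Lemma 6 makes at most $2s$ exchanges, each costing $O(r)$. The tests (5) use a table of partial sums of $E$, computed once per round in $O(rs)$ operations. The total cost is $O(n^2\log n)$. ∎

## B Proof of Theorem 3

Computing the size $\kappa$ of a maximum cut of a simple graph is NP-hard (Garey, Johnson and Stockmeyer, 1976). Given a graph, number its vertices consecutively and put

$$N=\sum_{\text{edges }uv}|u-v|,\qquad K=N+1.$$

We first encode the graph in two permutations, and then embed permutations in trees.

### B.1 Two permutations

For each vertex in turn, create the following columns from left to right:

$$\alpha_1,\ \beta_1,\ s_1,\ s_2,\ \alpha_2,\ \beta_2,\ (\text{one port for each incident edge}),\ s_3,\ s_4,\ \alpha_3,\ \beta_3.$$

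Number all the columns $1,\dots,q$. Create rows $R_1,\dots,R_q$, each a pair of columns, in four phases.

1. For each vertex, the rows $\{s_1,s_2\}$ and $\{s_3,s_4\}$.
2. For each vertex, an *$\alpha$-gadget* $\{\alpha_1,\alpha_2\},\{\alpha_1,\alpha_3\},\{\alpha_2,\alpha_3\}$, followed by a *$\beta$-gadget* $\{\beta_2,\beta_3\},\{\beta_1,\beta_3\},\{\beta_1,\beta_2\}$.
3. For each edge, an *edge gadget* of two rows, both equal to the pair of its ports. The first of the two is called *light*.
4. The rows of phase 1 again.

Every column lies in exactly two rows. The incidence graph is thus a union of even cycles, so there are permutations $\sigma$ and $\tau$ with $R_a=\{\sigma(a),\tau(a)\}$ for all $a$. For a permutation $\pi$ and $0\le a,b\le q$, put

$$H_\pi(a,b)=\#\{a'\le a:\pi(a')\le b\},\qquad x_\pi=2H_\pi-H_\sigma-H_\tau.$$

The parity of $x_\pi(a,b)$ does not depend on $\pi$. The *contribution* of row $a$ is

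$$x_\pi(a,b)-x_\pi(a-1,b)=2\cdot\mathbf 1\{\pi(a)\le b\}-|R_a\cap[1,b]|.$$

For $R_a=\{b_1<b_2\}$, it equals $\mathbf 1_{[b_1,b_2)}$ if $\pi(a)=b_1$, and $-\mathbf 1_{[b_1,b_2)}$ if $\pi(a)=b_2$. Call $\pi$ *tight* if $|x_\pi(a,b)|\le1$ whenever row $a$ is not light.

**Lemma 7.** If $\pi$ is tight, then $|x_\pi|\le2$. Equality occurs only in a light row, at a column $s_1$ or $s_3$ between its two ports. The minimum number of entries with $|x_\pi|=2$, over all tight $\pi$, is $N-\kappa$.

*Proof.* Let $\pi$ be tight. A *checkpoint* is the last row of phase 1 or of a gadget. For every $a$,

$$x_\pi(a,b)-x_\pi(a,b-1)=2\cdot\mathbf 1\{b\in\pi([1,a])\}-\#\{a'\le a:b\in R_{a'}\}.$$

At a checkpoint, the last count is 1 for the $s$-columns, 2 for the columns of completed gadgets, and 0 otherwise. So $x_\pi(a,b)$ is odd exactly at the columns $s_1$ and $s_3$, and by tightness it vanishes elsewhere. The same identity then shows that $\pi([1,a])$ consists of the columns of the completed gadgets, together with one column from each pair $\{s_1,s_2\}$ and $\{s_3,s_4\}$.

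These sets increase with $a$. Hence $\pi$ maps the rows of each gadget onto the columns of that gadget, and $x_\pi(a,\cdot)$ is the same vector $\xi$ at every checkpoint. Let $\epsilon_v,\epsilon'_v\in\{\pm1\}$ be the values of $\xi$ at the columns $s_1,s_3$ of vertex $v$.

In a three-row gadget, the first row of $x_\pi$ is $\xi$ plus the first contribution. The second is $\xi$ minus the last contribution.

Consider the $\alpha$-gadget of $v$. Its first row cannot take $\alpha_3$, which would give the value $-2$ at $\alpha_2$. If it takes $\alpha_1$, the value at $s_1$ is $\epsilon_v+1$. So $\epsilon_v=1$ forces the first row to take $\alpha_2$. Its last row cannot take $\alpha_1$, which would give $-2$ at $\alpha_1$ in the second row. If it takes $\alpha_3$, the second row has the value $\epsilon'_v+1$ at $s_3$. So $\epsilon'_v=1$ forces the last row to take $\alpha_2$. Hence $\epsilon_v$ and $\epsilon'_v$ are not both $1$.

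In the $\beta$-gadget, the first row cannot take $\beta_1$, and taking $\beta_3$ gives $\epsilon'_v-1$ at $s_3$. The last row cannot take $\beta_3$, and taking $\beta_1$ gives $\epsilon_v-1$ at $s_1$ in the second row. If both signs were $-1$, both rows would have to take $\beta_2$. We conclude that $\epsilon'_v=-\epsilon_v$.

Conversely, every choice of the signs $\epsilon_v$ comes from a tight permutation. Assign the rows of vertex $v$ as follows, and assign the two ports of each edge in either order.

| | Phase 1 | $\alpha$-gadget | $\beta$-gadget | Phase 4 |
|---|---|---|---|---|
| $\epsilon_v=1$ | $s_1,s_4$ | $\alpha_2,\alpha_1,\alpha_3$ | $\beta_2,\beta_3,\beta_1$ | $s_2,s_3$ |
| $\epsilon_v=-1$ | $s_2,s_3$ | $\alpha_1,\alpha_3,\alpha_2$ | $\beta_3,\beta_1,\beta_2$ | $s_1,s_4$ |

Finally, consider an edge $uv$ with $u<v$ and ports $b_1<b_2$. Its light row of $x_\pi$ is $\xi+\eta\mathbf 1_{[b_1,b_2)}$, where $\eta=\pm1$ is free. Each vertex strictly between $u$ and $v$ yields exactly one entry of absolute value 2. The only other non-zero values of $\xi$ in the interval are $-\epsilon_u$ and $\epsilon_v$. If $\epsilon_u=\epsilon_v$, they yield exactly one more such entry. Otherwise they yield none for the better choice of $\eta$. The edge therefore contributes $v-u-\mathbf 1\{\epsilon_u\ne\epsilon_v\}$ at best. Summing over the edges and optimizing the signs gives $N-\kappa$. ∎

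### B.2 Embedding in trees

Let $W$ be a positive integer. Partition $\{1,\dots,n-1\}$ into consecutive intervals

$$J_0,\dots,J_q,\ I_0,\dots,I_q.$$

Take $|I_a|=W$ if row $a$ is light, and $|J_b|=W$ if $0<b<q$. All other intervals have length $KW$. Thus $n=pW+1$, where $p\le2(q+1)K$ does not depend on $W$. Call the union of the cells $I_a\times J_b$ the *window*.

For a permutation $\pi$, define a tree $F^\pi$ as follows. For $1\le a\le q$, node $\min I_a$ has parent $\min J_{\pi(a)}$. All other internal nodes form a path, in increasing order. Leaves fill the remaining places.

For $(i,j)\in I_a\times J_b$, the nodes counted in (1) are $2,\dots,j+1$ and the nodes $\min I_{a'}$ with $1\le a'\le a$ and $\pi(a')\le b$. Hence

$$F^\pi_{ij}=j-H_\pi(a,b).\tag{7}$$

Outside the window, the count in (1) does not depend on $\pi$.

For an arbitrary tree $F\in\mathcal F_n$ and $(i,j)\in I_a\times J_b$, put

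$$x^F_{ij}=2(j-F_{ij})-H_\sigma(a,b)-H_\tau(a,b).$$

Consider losses $\psi_{ab}$, defined on the integers with the parity of $x_\sigma(a,b)$. Call them *admissible* if:

- $\psi_{ab}(x)=0$ for $|x|\le1$, and $\psi_{ab}(x)\ge1$ otherwise;
- $\psi_{ab}(\pm2)=1$ when $a$ is light and $b$ is a column $s_1$ or $s_3$ between its ports.

**Lemma 8.** For admissible losses, the minimum over $\mathcal F_n$ of

$$\Psi(F)=\sum_{a,b}\ \sum_{(i,j)\in I_a\times J_b}\psi_{ab}(x^F_{ij})$$

is $W^2(N-\kappa)$, and it is attained by some $F^\pi$.

*Proof.* By (7) and Lemma 7, some $F^\pi$ has this value. For the lower bound, fix any tree $F$. Choose $i_a\in I_a$ and $j_b\in J_b$ uniformly and independently. Then $\Psi(F)$ is the expectation of

$$\sum_{a,b}|I_a||J_b|\,\psi_{ab}(x^F_{i_aj_b}).\tag{8}$$

We show that (8) is always at least $W^2(N-\kappa)$. We may assume that it is less than $KW^2$.

Put $H(a,b)=j_b-F_{i_aj_b}$. When $a$ or $b$ lies in $\{0,q\}$, all the $H_\pi(a,b)$ have a common value. If $H(a,b)$ differed from it, that term alone would contribute at least $KW^2$. So $H$ has the same boundary values as $H_\sigma$.

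Moreover,

$$H(a,b)-H(a-1,b)-H(a,b-1)+H(a-1,b-1)$$

counts the branches of $F$ with birth in $(j_{b-1},j_b]$ and death in $(i_{a-1},i_a]$. These differences are non-negative integers, and by the boundary values their row and column sums are 1. Hence $H=H_\pi$ for some permutation $\pi$. It is tight, since otherwise some term of (8) would be at least $KW^2$. Lemma 7 now gives the bound. ∎

### B.3 The metric $d_2$

Take the sample $\{F^\sigma,F^\tau\}$, with mean $M$. In the window, $x^F=2(M-F)$. The loss $\psi(x)=\lfloor x^2/4\rfloor$ is admissible, and $x^2/4-\psi(x)$ depends only on the parity of $x$. Every $F^\pi$ agrees with $M$ outside the window. By (3) and Lemma 8,

$$\min\Phi_2=A-W^2\kappa,$$

where $A$ is computable in polynomial time.

We may assume $\varepsilon<1$. Choose $W>(2p)^{2/\varepsilon}$ of polynomial size. Then $n^{2-\varepsilon}\le(2pW)^{2-\varepsilon}<W^2$. For a tree $F$ with additive error at most $n^{2-\varepsilon}$, we obtain $\kappa=\lceil(A-\Phi_2(F))/W^2\rceil$. This proves part 1.

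### B.4 The metric $d_1$

Take $W=1$. Write $x_\sigma=P+Q$, where $P$ sums the contributions of phases 1 and 4, and $Q$ sums those of the gadgets. Both take values in $\{0,\pm1\}$. Use either $\sigma$ or $\tau$ on phases 1 and 4, and independently either $\sigma$ or $\tau$ on the gadgets. This gives four permutations $\sigma_1,\dots,\sigma_4$, with $x_{\sigma_k}=\pm P\pm Q$.

For $x$ of the appropriate parity, let

$$\lambda_{ab}(x)=\frac14\sum_{k=1}^4|x-x_{\sigma_k}(a,b)|.$$

Then $\lambda_{ab}(x)=|x|$, except that $\lambda_{ab}(0)=1$ when $P(a,b)Q(a,b)\ne0$. Both $P$ and $Q$ are non-zero in a light row at the columns $s_1,s_3$ between its ports. Hence $\psi_{ab}=\lambda_{ab}-\min\lambda_{ab}$ is admissible. By Lemma 8, the least average $L_1$ distance from a tree to the four trees $F^{\sigma_k}$, measured on the window, is

$$\Delta=A'-\kappa/2,$$

where $A'$ is computable in polynomial time. It is attained by some $F^\pi$.

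To pass to squared distances, we use the device of cyclically arranged copies, which also reduces median problems to centre problems in rank aggregation (see Azgor et al., 2026). Repeat the list of intervals four times along one path, using a separate permutation in each copy. There are now four disjoint windows. In each of them, (7) and the proof of Lemma 8 hold unchanged, and the entries outside the windows do not depend on the permutations.

Take the sample given by the four cyclic shifts of $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)$. Every tree has average distance at least $4\Delta$ from this sample, so $\Phi_1\ge16\Delta^2$ by convexity. The tree given by $(\pi,\pi,\pi,\pi)$ has distance exactly $4\Delta$ from each member. Thus $\min\Phi_1=16\Delta^2$, which determines $\kappa$. ∎

## C Proof of Theorem 5

We use Roth's auxiliary functions and Halász's Riesz product on a discrete grid. Let $s=2^\ell$ be the largest power of two with $3s\le n-1$, so that $\ell\ge3$ and $n\le6s$. We work on the square $I\times J$, where $I=(2s,3s]$ and $J=(s,2s]$.

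Let $X$ and $Y$ be the matrices that Section A.1 associates with $M$ and $F$, and put $E=F-M$. Then $E=C(Y-X)$ on the square. Each of $X$ and $Y$ has mass at most $s$ there, and by (4),

$$X_{db}=\frac{2b}{d(d-1)}\ge\frac2{9s}\qquad\text{for }(d,b)\in I\times J.\tag{9}$$

For a dyadic subinterval $A$ of $I$ or $J$ with $|A|\ge2$, let $\chi_A$ equal $1$ on the first half of $A$, $-1$ on the second half, and $0$ elsewhere. The function $\theta_A(d)=\sum_{i<d}\chi_A(i)$ is supported in $A$, takes values in $[0,|A|/2]$, and has sum $|A|^2/4$. For a dyadic rectangle $Q=A\times B$, let $\chi_Q(i,j)=\chi_A(i)\chi_B(j)$. Exchanging the order of summation gives

$$\langle E,\chi_Q\rangle=\sum_{(d,b)\in Q}(X_{db}-Y_{db})\,\theta_A(d)\,\theta_B(b).\tag{10}$$

Put $\nu=\ell-2$. For $1\le t\le\nu$, partition the square into its $2s$ dyadic rectangles with $2^t$ rows and $2^{\ell-1-t}$ columns. Each has area $s/2$. Since $Y$ is an integer matrix, at least $s$ of them carry no mass of $Y$. For each of these, (9) and (10) give

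$$\langle E,\chi_Q\rangle\ge\frac2{9s}\cdot\frac{(s/2)^2}{16}=\frac s{288}.$$

Let $f_t=\sum_Q\pm\chi_Q$, with the signs chosen so that every term has non-negative inner product with $E$. Then $f_t=\pm1$ on the square, and

$$\langle E,f_t\rangle\ge s^2/288.\tag{11}$$

Now let $t_1<\dots<t_k$ with $k\ge2$, and put $g=t_k-t_1$. Consider a dyadic rectangle $Q=A\times B$ with $2^{t_1}$ rows and $2^{\ell-1-t_k}$ columns. On $Q$ we have $f_{t_1}=\pm\chi_A$ and $f_{t_k}=\pm\chi_B$, while the other factors are constant. So the product $f_{t_1}\cdots f_{t_k}$ equals $\pm\chi_Q$ there. In particular it has sum zero. These rectangles have area $2^{-g}s/2$, and $X+Y$ has mass at most $2s$ on the square. Hence (10) gives

$$|\langle E,f_{t_1}\cdots f_{t_k}\rangle|\le2^{-g}s^2/4.\tag{12}$$

For complex $\gamma$ with $|\gamma|\le1/288$, define on the square

$$\Gamma=\prod_{t=1}^\nu(1+\gamma f_t)-1.$$

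Expand the product and group the terms of degree at least two by $t_1$ and $g$. By (12), their total contribution to $\langle E,\Gamma\rangle$ has modulus at most

$$\nu\sum_{g\ge1}|\gamma|^2(1+|\gamma|)^{g-1}\,\frac{2^{-g}s^2}4\le\frac{\nu|\gamma|^2s^2}2.$$

Together with (11), this gives

$$|\langle E,\Gamma\rangle|\ge\nu|\gamma|s^2/576.\tag{13}$$

First take $\gamma=1/288$. The product is non-negative and has sum $s^2$, so $\|\Gamma\|_1\le2s^2$. By (13), $\|E\|_\infty\ge c_1\nu$ for an absolute constant $c_1>0$.

Next take $\gamma=\sqrt{-1}/(288\sqrt\nu)$. The product has modulus $(1+|\gamma|^2)^{\nu/2}\le2$, so $\|\Gamma\|_\infty\le3$. By (13), $\|E\|_1\ge c_2s^2\sqrt\nu$ for an absolute constant $c_2>0$.

Finally, $\|E\|_2\ge\|E\|_1/n$. Since $s\ge n/6$ and $\nu$ is of order $\log n$, all three bounds follow. ∎
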